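# The Min-Max Rate of Sequential Federated Learning on Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential federated learning (SFL), $M$ clients are visited in a fresh random order in each of $R$ rounds, and each computes $K$ stochastic gradients before handing over to the next. The known sharp bounds for SFL describe one algorithm, local SGD. We determine what the sequential schedule itself can achieve. Let the clients be convex and $L$-smooth, with gradient noise $\sigma$, Hessian dissimilarity $\delta\le L$ and initial distance $D$. For $K\ge2$ and $R$ above a polylogarithmic threshold, the optimal error among zero-respecting algorithms is, up to logarithmic factors,

$$\frac{\sigma D}{\sqrt{MKR}}+\frac{\delta D^2}{MR^2}+\frac{LD^2}{(MKR)^2}.$$

We also obtain the corresponding strongly convex rate. Relative to the lower bound for parallel FL, the second term gains a factor $M$ and the third a factor $M^2$. The algorithm needs no server, no client state and no bound on gradient heterogeneity. As a special case, it minimizes a $\mu$-strongly convex sum with $\tilde O(M+\sqrt{M\delta/\mu}+\sqrt{L/\mu})$ gradient evaluations in total.

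## 1 Introduction

Federated learning (FL) trains one model on data held by many clients. In parallel FL (PFL), the clients work simultaneously and combine their results at the end of a round. In sequential FL (SFL), they work one after another, and each continues from its predecessor.

Li and Lyu (2025) proved upper and lower bounds for SFL with local SGD. They concluded that SFL has the better guarantee when heterogeneity is high, while PFL can have the better one when it is very low. They left open whether other algorithms, or assumptions on the Hessians, change this comparison.

The natural way to settle the matter is to find the best rate that each schedule permits. For SFL there are three obstacles.

1. *Acceleration must continue across clients.* A term $LD^2/(MKR)^2$ means that all $MKR$ gradients act like a single run of Nesterov's method, although the function changes every $K$ steps.
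2. *The usual variance bound is too weak.* Hessian similarity bounds the variance of a gradient difference by $\delta^2|x-y|^2$, which leads to $\delta D^2/(\sqrt M R^2)$. Convexity bounds it by $L$ times a Bregman divergence, which leads to $LD^2/(MR^2)$. The bound with $\delta$ times a Bregman divergence is false, even for quadratics.
3. *Clients are sampled without replacement.* Within a round, the next client is a biased sample given the current iterate.

Our contributions are as follows.

- We give a sequential algorithm that attains the rate in the abstract and its strongly convex analogue (Theorem 1). It is simultaneously near-optimal in client visits, gradient evaluations and samples.
- We give matching lower bounds for SFL and larger ones for PFL (Theorem 3). Up to logarithms, they show that SFL gains a factor of at least $M$ in the optimization error at every level of heterogeneity (Section 5).
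- We prove a dimension-free sampling inequality for similar convex functions (Lemma 4), which replaces the false variance bound. It is stated for the clients that a round has not used, so it also removes the third obstacle.

## 2 Related Work

*Sequential and shuffled training.* Li and Lyu (2025) build on the analyses of random reshuffling by Mishchenko et al. (2020) and Cha et al. (2023). Liu (2026) removed the small-stepsize restriction for smooth convex sums. Malinovsky et al. (2023) combine reshuffling with variance reduction. These results concern particular methods, as do all the lower bounds in the survey of Emmanouilidis (2027).

*Parallel training.* Woodworth et al. (2021) found the min-max rate of PFL for identical clients. Patel et al. (2024, 2026) study heterogeneous clients, including under Hessian similarity. With exact gradients, Arjevani and Shamir (2015) proved that order $\sqrt{\delta/\mu}$ rounds are necessary. Kovalev et al. (2022) attained this with order $\sqrt{L/\mu}$ local gradient evaluations.

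*Client sampling.* With a server and independently sampled clients, Khaled and Jin (2023) and Lin et al. (2023) use $\tilde O(M+M^{3/4}\sqrt{\delta/\mu})$ client visits, with a proximal problem solved at each step. Lin et al. show that this is optimal when similarity holds only on average, and ask about the case where it holds for every client. Without similarity, $\tilde O(M+\sqrt{ML/\mu})$ gradients are optimal for convex components (Allen-Zhu, 2017; Woodworth and Srebro, 2016). Bregman variance reduction can exploit both convexity and similarity, but the analysis of Dragomir et al. (2021) needs extra regularity beyond quadratics, and each step solves a local problem.

*Borrowed ideas.* Our algorithm combines several known devices:

- momentum towards a snapshot (Allen-Zhu, 2017; Alacaoglu and Malitsky, 2022);
- random snapshot times (Kovalev et al., 2020) and a geometric horizon (Lei and Jordan, 2017);
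- nested gradient estimates (Zhou et al., 2018) and gradient-corrected local problems (Shamir et al., 2014);
- accelerated proximal steps (Monteiro and Svaiter, 2013) and recursive regularization (Allen-Zhu, 2018; Foster et al., 2019).

Treating the unused part of a permutation as a test set goes back to Shamir (2016).

## 3 Setup

*Notation.* We write $|x|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The Bregman divergence is $B_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. For a set $S$ of clients, $F_S$ is the average of the $F_i$ over $S$, and likewise for other families. The letter $C$ denotes large absolute constants. The symbols $\lesssim$ and $\tilde O$ hide constants and powers of $\log(2MK)$. In informal complexity statements, $\tilde O$ also hides logarithms of the accuracy.

*Problem formulation.* We minimize $F=\frac1M\sum_{i=1}^MF_i$ over $\mathbb R^d$, starting from $0$. We assume that $F$ has a minimizer $x^*$ with $|x^*|\le D$, and write $F^*=F(x^*)$.

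*Sequential algorithms.* Each round visits all clients in an independent, uniformly random order. A client receives a message, makes at most $K$ adaptive calls to its own gradient oracle, and passes a message on. The last message of a round starts the next round.

*Parallel algorithms.* In each round, every client makes at most $K$ adaptive calls. It knows its own answers and all answers from earlier rounds.

An algorithm is *zero-respecting* if its queries and output are supported on coordinates that are nonzero in some oracle answer already known to it. This standard class contains all methods that form linear combinations of gradients, including ours.

## 4 Convergence Analysis of SFL

### 4.1 Assumptions

**Assumption 1.** Each $F_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex with $\mu\ge0$.

**Assumption 2.** Given the past and the client order, a call to client $i$ at $x$ returns a vector with mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

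**Assumption 3.** Each $\nabla F_i-\nabla F$ is $\delta$-Lipschitz.

Assumption 1 implies Assumption 3 with $\delta=L$. We therefore take $\delta\le L$, and the case $\delta=L$ covers arbitrary heterogeneity. Put

$$\lambda_*=\frac{\delta}{M}+\frac{L}{(MK)^2},\qquad \nu^2=\frac{\sigma^2}{MK}.$$

### 4.2 Upper Bounds of SFL

**Theorem 1.** Let Assumptions 1–3 hold and let $K\ge2$. There is $R_0\lesssim1$ such that, for every $R\ge R_0$, a zero-respecting sequential algorithm returns $\hat x$ with the following guarantees.

- **Strongly convex:**
$$\mathbb E F(\hat x)-F^*\lesssim\frac{\sigma^2\log(2R)}{\mu MKR}+(\lambda_*+\mu)D^2\exp\Big(-\frac{R}{R_0}\sqrt{\frac{\mu}{\lambda_*+\mu}}\Big).$$
- **General convex:**
$$\mathbb E F(\hat x)-F^*\lesssim\frac{\sigma D}{\sqrt{MKR}}+\frac{\delta D^2}{MR^2}+\frac{LD^2}{(MKR)^2}.$$

The clients keep no state. A message consists of $O(\log 2M)$ vectors and scalar bookkeeping.

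*Proof sketch.* An accelerated proximal method reduces the task to minimizing $F+\frac\lambda2|\cdot-c|^2$, with $\lambda\approx\lambda_*$, in $\tilde O(1)$ rounds.

The core routine makes about $\sqrt M$ accelerated steps within one round. Each step solves a proximal problem by relaying an accelerated method through about $\sqrt M$ consecutive clients. Gradients are tracked by a hierarchy of snapshots. A snapshot that lasts about $2^j$ steps is estimated from about $2^j\sqrt M$ clients.

We analyze the routine as an optimizer for the second half of the permutation, which it never queries. Lemma 4 bounds the effect of the sampling errors by Bregman divergences, and the momentum towards the snapshots pays for these. The result is a point close to the true minimizer. A recursion of depth $O(\log\log M)$ turns closeness into a decrease of the true objective. The full proof is in Appendices A–D. ∎

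Taking $\sigma=0$ and $K=2$ gives the following.

**Corollary 2.** With exact gradients and $\mu>0$, expected error $\varepsilon$ is reached with

$$\tilde O\Big(\big(M+\sqrt{M\delta/\mu}+\sqrt{L/\mu}\,\big)\log(2+LD^2/\varepsilon)\Big)$$

gradient evaluations, and hence with at most as many client visits.

For example, let $\delta=L/\sqrt M$ and let $L/\mu$ be large. The rates $\sqrt{ML/\mu}$ and $M^{3/4}\sqrt{\delta/\mu}$ both equal $M^{1/2}\sqrt{L/\mu}$, whereas Corollary 2 gives $M^{1/4}\sqrt{L/\mu}$.

### 4.3 Lower Bounds of SFL

**Theorem 3.** Let $M\ge2$. For every zero-respecting sequential algorithm there is an instance of sufficiently large dimension, satisfying Assumptions 1–3, on which the following holds.

- **Strongly convex:** if $0<\mu\le\lambda_*/2$, then
$$\mathbb EF(\hat x)-F^*=\Omega\Big(\min\Big\{\frac{\sigma^2}{\mu MKR},\mu D^2\Big\}+\mu D^2e^{-CR\sqrt{\mu/\lambda_*}}\Big).$$
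- **General convex:**
$$\mathbb EF(\hat x)-F^*=\Omega\Big(\min\Big\{\frac{\sigma D}{\sqrt{MKR}},LD^2\Big\}+\frac{\lambda_*D^2}{R^2}\Big).$$

For zero-respecting parallel algorithms, the general convex bound holds with $\delta+L/K^2$ in place of $\lambda_*$.

*Proof.* See Appendix E, which adapts the constructions of Nesterov (2004) and Arjevani and Shamir (2015). ∎

*Key points and limitations.* The initial point has error at most $LD^2/2$, so the general convex bounds match up to logarithms for all $R\ge R_0$. The strongly convex bounds match in round complexity up to logarithms. The logarithmic powers are large and have not been optimized, and we make no claim of practical speed. The cases $K=1$ and $R<R_0$ are not covered.

## 5 Comparison Between PFL and SFL

Table 1 compares the two schedules at equal numbers of rounds, and hence at equal computation. Here $\zeta_*^2=\frac1M\sum_i|\nabla F_i(x^*)|^2$.

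| Method | Error in addition to $\sigma D/\sqrt{MKR}$ |
|---|---|
| SFL with local SGD (Li and Lyu, 2025) | $\dfrac{(L\sigma^2D^4)^{1/3}}{(MK)^{1/3}R^{2/3}}+\dfrac{(L\zeta_*^2D^4)^{1/3}}{M^{1/3}R^{2/3}}+\dfrac{LD^2}{R}$ |
| PFL with accelerated minibatch SGD (Lan, 2012) | $\dfrac{LD^2}{R^2}$ |
| PFL, lower bound (Theorem 3) | $\dfrac{\delta D^2}{R^2}+\dfrac{LD^2}{K^2R^2}$ |
| **SFL, upper and lower bound (Theorems 1 and 3)** | $\dfrac{\delta D^2}{MR^2}+\dfrac{LD^2}{M^2K^2R^2}$ |

*Table 1: General convex rates, without constants and logarithms.*

Three conclusions follow.

- The terms of order $R^{-2/3}$ are a property of local SGD. The optimal rate of SFL does not depend on $\zeta_*$.
- The advantage of SFL persists at low heterogeneity. At $\delta=0$ it grows to a factor $M^2$ in the optimization error.
- The gain in the $\delta$ term comes from shuffling. For any order fixed in advance, the lower bound $\Omega(\delta D^2/R^2)$ returns (Appendix E).

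These statements concern rounds, visits and gradients. A sequential round takes longer in wall-clock time than a parallel one.

## 6 Conclusion

We have determined the min-max rate of convex SFL, up to logarithms, jointly in the number of clients, local steps and rounds, the noise level and the Hessian dissimilarity. It remains to find a simple single-loop method with this rate, and to treat $K=1$.

---

## Appendix A. A Sampling Inequality

**Lemma 4.** Let $(f_i)_{i\in U}$ be finitely many smooth convex functions such that every $\nabla f_i-\nabla f_{i'}$ is $2\delta$-Lipschitz. Fix $x,y,w\in\mathbb R^d$ and $\epsilon\in(0,1]$, and put $a_S=\nabla f_S(x)-\nabla f_S(y)$.

Let $S,H\subseteq U$ be random, each uniform among the subsets of its size, with $b=|S|\le|H|$. Let $X$ be square integrable. The joint law of $(S,H,X)$ is arbitrary. Then, with $\theta=C\log(2b)/\sqrt b$,

$$\begin{aligned}|\mathbb E\langle a_S-a_U,X-x\rangle|+|\mathbb E\langle a_H-a_U,X-x\rangle|\le{}&\epsilon\,\mathbb E\big[B_{f_H}(x,X)+B_{f_H}(y,X)\big]\\&+\frac{\theta^2\delta}{\epsilon}\big(\|X-x\|^2+|y-x|^2\big)\\&+\theta\,\|\nabla f_H(X)-\nabla f_H(x)-w\|\,\|X-x\|.\end{aligned}$$

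*Proof.* Translate so that $x=0$, and subtract from each $f_i$ its tangent at $0$. This leaves the statement unchanged. Put $h_i=f_i-f_U$, and define

$$s=\theta/\epsilon,\qquad r^2=\|X\|^2+|y|^2,\qquad J=\mathbb E[B_{f_H}(0,X)+B_{f_H}(y,X)].$$

The right side of the claim is $\theta\mathcal E$, where

$$\mathcal E=J/s+s\delta r^2+\|\nabla f_H(X)-w\|\,\|X\|.$$

Both $a_S$ and $a_H$ have variance at most $4\delta^2|y|^2/b$. If $s>1/4$, Cauchy–Schwarz therefore proves the claim. Assume $s\le1/4$, so that $b^{-1/2}\le\theta\le s\le1/4$. Define

$$\Upsilon(S)=\sup_{0\le\tau\le1}|\mathbb E\langle\nabla h_S(\tau y),X\rangle|.$$

It suffices to show $\Upsilon(S)+\Upsilon(H)\le\theta\mathcal E$.

*Step 1: an affine band.* Let $P(\tau,z)=(1-s)\tau y+sz$. Let $\ell$ be the tangent of $f_H$ at $X$. The function $A(\tau)=\mathbb E\,\ell(P(\tau,\mathbb EX))$ is affine in $\tau$. We claim that

$$A(\tau)\le f_U(P(\tau,\mathbb EX))\le\mathbb Ef_U(P(\tau,X))\le A(\tau)+Q,\qquad Q:=s\big(\mathcal E+\Upsilon(H)\big).\tag{1}$$

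The first inequality uses $\ell\le f_H$ and $\mathbb Ef_H=f_U$. The second is Jensen's inequality. For the third, $P(\tau,X)$ lies in the triangle with vertices $0,y,X$. Convexity of $f_H-\ell$ gives

$$\mathbb Ef_H(P(\tau,X))\le J+A(\tau)+s\,\mathbb E\langle\nabla f_H(X)-w,X-\mathbb EX\rangle.$$

Expanding $h_H$ at the deterministic point $(1-s)\tau y$ gives

$$|\mathbb Eh_H(P(\tau,X))|\le s\Upsilon(H)+\delta s^2r^2.$$

Since $f_U=f_H-h_H$, this proves (1).

*Step 2: revealing one client at a time.* We use a coupling in the spirit of Hoeffding (1963). Draw $i_1,\dots,i_b$ independently and uniformly from $U$, and complete their distinct values to a uniformly random $b$-set. Identify this set with $S$, and make the sample conditionally independent of $X$ given $S$. By symmetry, each $i_k$ is uniform on $S$ given $(S,X)$.

Let $X_k=\mathbb E[X\mid i_1,\dots,i_k]$ and $\Delta_k=X_k-X_{k-1}$. Then $\sum_k\|\Delta_k\|^2\le r^2$, and

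$$b\,\mathbb E\langle\nabla h_S(\tau y),X\rangle=\sum_k\mathbb E\langle\nabla h_{i_k}(\tau y),\Delta_k\rangle.\tag{2}$$

Write $P_k(\tau)=P(\tau,X_k)$, and put

$$\psi_k(\tau)=\mathbb Ef_U(P_k(\tau)),\qquad m_k(\tau)=\mathbb E\langle\nabla h_{i_k}(P_{k-1}(\tau)),\Delta_k\rangle,\qquad m=\sum_km_k.$$

Each $\psi_k$ is convex. By (1) and Jensen's inequality, $A\le\psi_k\le A+Q$.

Fix $\tau,\tau'\in[0,1]$. Let $p=P_{k-1}(\tau)$, $p'=P_{k-1}(\tau')$, $p''=P_k(\tau')$ and $i=i_k$. Convexity of $f_i$ and the three-point identity give

$$0\le B_{f_i}(p'',p)=B_{f_U}(p'',p)+B_{h_i}(p'',p')+B_{h_i}(p',p)+s\langle\nabla h_i(p')-\nabla h_i(p),\Delta_k\rangle.$$

The term $B_{h_i}(p',p)$ has mean zero, because $i$ is independent of $(p,p')$. Also $B_{h_i}(p'',p')\le\delta s^2|\Delta_k|^2$. Taking expectations,

$$s\big(m_k(\tau)-m_k(\tau')\big)\le\psi_k(\tau')-\psi_{k-1}(\tau')+B_{\psi_{k-1}}(\tau',\tau)+\delta s^2\|\Delta_k\|^2.$$

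Sum over $k$, and use both orders of $\tau$ and $\tau'$:

$$s|m(\tau)-m(\tau')|\le Q+\delta s^2r^2+|\tau-\tau'|\sum_{k=0}^{b-1}|\psi_k'(\tau)-\psi_k'(\tau')|.\tag{3}$$

*Step 3: summing along the segment.* Let $\tau^*\in[s,1-s]$. Using geometric grids near $0$ and $1$, cut $[s,\tau^*]$ into at most $C\sqrt b\log(1/s)$ intervals, each of length at most $b^{-1/2}\min\{\tau,1-\tau\}$ for every $\tau$ in it. For every $k$,

$$\int_0^1\min\{\tau,1-\tau\}\,d\psi_k'(\tau)=\psi_k(0)+\psi_k(1)-2\psi_k(\tfrac12)\le2Q.$$

Summing (3) over the intervals therefore gives

$$s|m(\tau^*)-m(s)|\le C\sqrt b\log(1/s)\,(Q+\delta s^2r^2).$$

Given $\tau\in[0,1]$, let $\tau^*$ be the nearest point of $[s,1-s]$. Then $\|P_{k-1}(\tau^*)-\tau y\|\le3sr$. Hence $m(\tau^*)$ differs from (2) by at most $6\delta s\sqrt b\,r^2$. At $\tau=0$ the quantity (2) vanishes, so $|m(s)|\le6\delta s\sqrt b\,r^2$. Altogether,

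$$\Upsilon(S)\le\frac{C\log(1/s)}{\sqrt b}\Big(\frac Qs+s\delta r^2\Big)\le\theta_0\big(2\mathcal E+\Upsilon(H)\big),$$

where $\theta_0=C_0\log(2b)/\sqrt b$ and $C_0$ does not depend on the constant in $\theta$.

Steps 2 and 3 also apply to $H$, and give the same bound because $|H|\ge b$. Choose $\theta=8\theta_0$. Since $\theta\le1/4$, we obtain $\Upsilon(H)\le4\theta_0\mathcal E$ and then $\Upsilon(S)\le4\theta_0\mathcal E$. ∎

## Appendix B. Acceleration with Errors

Lemmas 5 and 6 are versions of the arguments of Monteiro and Svaiter (2013) and Allen-Zhu (2018).

**Lemma 5.** Let $\varphi$ be differentiable and $\mu$-strongly convex, with $\mu\ge0$ and minimizer $u$. Fix $\Theta>0$, and start from $A_0=0$ and $x_0=z_0$. At step $k$, let $a>0$ solve $2\Theta a^2=(A_k+a)(1+\mu A_k)$, and set

$$A_{k+1}=A_k+a,\qquad c_k=(A_kx_k+az_k)/A_{k+1}.$$

Take any $x_{k+1}$ and any $g=\nabla\varphi(x_{k+1})+e_k$, and let

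$$z_{k+1}=\arg\min_z\Big\{a\langle g,z\rangle+\tfrac{a\mu}2|z-x_{k+1}|^2+\tfrac{1+\mu A_k}2|z-z_k|^2\Big\}.$$

Then $\Psi_k=A_k(\varphi(x_k)-\varphi(u))+\frac{1+\mu A_k}2|z_k-u|^2$ satisfies

$$\begin{aligned}\Psi_{k+1}\le\Psi_k&+\frac{A_{k+1}}{2\Theta}\Big(|\nabla\varphi(x_{k+1})+\Theta(x_{k+1}-c_k)|^2-\Theta^2|x_{k+1}-c_k|^2+|e_k|^2\Big)\\&-a\langle e_k,z_k-u\rangle.\end{aligned}\tag{4}$$

Moreover, $A_k\ge k^2/(8\Theta)$ and $A_{k+1}\ge(1+\sqrt{\mu/(8\Theta)})^2A_k$.

*Proof.* Write $x=x_{k+1}$ and $\gamma=\nabla\varphi(x)$. By convexity, the first part of $\Psi$ increases by at most

$$A_{k+1}\langle\gamma,x-c_k\rangle+a\langle\gamma,z_k-u\rangle-\tfrac{a\mu}2|x-u|^2.$$

Compare the objective defining $z_{k+1}$ at $z_{k+1}$ and at $u$, and apply Young's inequality. This shows that the second part increases by at most

$$-a\langle g,z_k-u\rangle+\tfrac{a\mu}2|x-u|^2+A_{k+1}|g|^2/(4\Theta).$$

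Add the two bounds, use $|g|^2\le2|\gamma|^2+2|e_k|^2$, and complete the square. The growth bounds follow from

$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{a}{2\sqrt{A_{k+1}}}=\sqrt{\frac{1+\mu A_k}{8\Theta}}.\qquad∎$$

**Lemma 6.** Let $\varphi$ be $\lambda$-strongly convex and $(L+\lambda)$-smooth, with minimizer $u$. Put $\lambda_k=2^k\lambda$, and let $q\ge0$ be the least integer with $\lambda_q\ge L$. Given a fixed $y_0$ and random $y_1,\dots,y_{q+1}$, define

$$\varphi_0=\varphi,\qquad\varphi_{k+1}=\varphi_k+\tfrac{\lambda_k}2|\cdot-y_{k+1}|^2,\qquad u_k=\arg\min\varphi_k.$$

Suppose that $\|y_{k+1}-u_k\|\le\frac1{600}\|y_k-u_k\|+e/\lambda_k$ for all $k\le q$. Then

$$\|\nabla\varphi(y_{q+1})\|\le\tfrac\lambda{50}|y_0-u|+12(q+1)e.$$

Also, $\|y_k-u_k\|+\|y_k-y_0\|\le C(|y_0-u|+e/\lambda)$ for all $k\le q$.

*Proof.* Let $r_k=\|y_{k+1}-u_k\|$. Comparing $\varphi_{k+1}$ at $u_{k+1}$ and $u_k$ gives $|y_{k+1}-u_{k+1}|\le|y_{k+1}-u_k|$. Hence $r_k\le r_{k-1}/600+e/\lambda_k$, with $r_{-1}=|y_0-u|$, and $\|y_{k+1}-y_k\|\le r_k+r_{k-1}$. This gives the last claim, and also

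$$\sum_k\lambda_kr_k\le\tfrac\lambda{300}|y_0-u|+2(q+1)e.$$

Finally, $\nabla\varphi(y_{q+1})=\nabla\varphi_q(y_{q+1})-\sum_{k<q}\lambda_k(y_{q+1}-y_{k+1})$ has norm at most $6\sum_k\lambda_kr_k$. ∎

The next lemma solves a strongly regularized problem while the working client changes. An *evaluation* at $x$ consists of two oracle calls by one client, at $x$ and at a fixed center $c$.

**Lemma 7 (relay solver).** Let $H$ be any nonempty set of clients, and let

$$\varphi(x)=\langle w,x-c\rangle+B_{F_H}(x,c)+\tfrac\Lambda2|x-c|^2$$

have minimizer $u$. Suppose that $m\le MK$ evaluations are available, made by an arbitrary fixed sequence of clients, and that $\Lambda\ge C\log^2(2m)(\delta+L/m^2)$. Then a method that does not know $H$ returns $x$ with

$$\|\nabla\varphi(x)\|\le\tfrac\Lambda{25}|c-u|+\tilde O(\sigma/\sqrt m).\tag{5}$$

Since $\Lambda|c-u|\le\Lambda|x-c|+|\nabla\varphi(x)|$, this implies

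$$\|\nabla\varphi(x)\|\le\tfrac\Lambda{24}\|x-c\|+\tilde O(\sigma/\sqrt m).\tag{6}$$

*Proof.* If $\Lambda\ge50L$, then $x=c-w/\Lambda$ satisfies (5). Otherwise use Lemma 6 with $y_0=c$.

In each stage, run $k=\lfloor m/(2q+2)\rfloor$ steps of Lemma 5 from the previous stage's output. If the stage objective has modulus $\mu'$ and minimizer $u'$, take $\Theta=\mu'k^2/C_1^2$ for a large constant $C_1$. The assumptions on $\Lambda$ ensure $\Theta\ge2(L+\mu')$. Each step uses two evaluations. The first gives a gradient step of size $1/\Theta$ from $c_i$ to $x_{i+1}$, and the second gives $g$.

An evaluation at $x$ estimates the stage gradient with bias at most $2\delta|x-c|$ and variance at most $2\sigma^2$. Let $\varrho<\infty$ be the largest value of $\|x-c\|$ over all queries in all stages. Put $e=2\delta\varrho+\sigma/\sqrt k$.

Consider one stage. Let $d_0=\|x_0-u'\|$ and $Z=\max_i\|z_i-u'\|$. By smoothness, the first two terms in the bracket of (4) sum to at most twice the squared error of the first evaluation. Summing (4) gives, for $i\le k$,

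$$\mathbb E\Psi_i\le\tfrac12d_0^2+A_i\big(Ce^2/\mu'+eZ\big).$$

Hence $Z\le C(d_0+e/\mu')$. Since $\mu'A_k\ge C_1^2/8$, strong convexity and Young's inequality give

$$\|x_k-u'\|\le d_0/600+Ce/\mu'.$$

An exact gradient step does not increase the distance to $u'$. So every query of the stage is within $Z+k(2\delta\varrho+2\sigma)/\Theta\le C(d_0+e/\mu')$ of $u'$ in the norm $\|\cdot\|$.

The last claim of Lemma 6 now gives $\varrho\le C(|c-u|+e/\Lambda)$. Because $\Lambda\ge C\delta$, it follows that $e\le C\delta|c-u|+C\sigma/\sqrt k$. The first claim of Lemma 6, with $q+1\le C\log(2m)$, proves (5). ∎

## Appendix C. One Sequential Round

A *$\lambda$-problem* is a function $f=F+\frac\lambda2|\cdot-c|^2+\text{const}$. Its components $f_i$ are defined in the same way from $F_i$. We write $\operatorname{gap}_f(y)=f(y)-\min f$.

Let $\Gamma=(C\log(2MK))^C$ be sufficiently large. In this appendix, hidden factors do not depend on $\Gamma$. Let $N=2^n$ be the largest power of two with $N^2\le\max\{1,M/\Gamma\}$. Fix any

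$$\Lambda\ge\Gamma\Big(\delta+\frac L{MK^2}\Big),\qquad\text{and put}\qquad\Phi=\frac{\sigma^2}{K\Lambda},\qquad\rho=\frac{\lambda N^2}\Lambda.\tag{7}$$

Assume $\Lambda/N^2\le\lambda<\Lambda$, so that $N\ge2$ and $\rho\ge1$. Define

$$b=\Big\lfloor\frac M{2N(n+6)}\Big\rfloor,\qquad\kappa=\sqrt{\frac\lambda{2\Lambda}},\qquad\omega_j=2^{-j},\qquad\Omega=\sum_{j=0}^n\omega_j.$$

Then $b\gtrsim\Gamma N$, $b\gtrsim\sqrt M$, $\kappa N=\sqrt{\rho/2}$ and $\frac1{2N}\le\kappa\le1$.

Draw independent *levels* $j_1,j_2,\ldots\in\{0,\dots,n\}$ with $\mathbb P(j_t\ge j)=\omega_j$, and put $j_0=n$. Let $T$ be the first $t\ge1$ with $j_t=n$, so that $\mathbb ET=N$. Let $\tau_j(t)$ be the last time before $t$ with level at least $j$.

The operation $\mathrm{Diff}_m(x,y)$ uses the next $m$ clients of the round. Each makes $\lfloor K/2\rfloor$ calls at each of $x$ and $y$. The operation returns the average estimate of $\nabla f_i(x)-\nabla f_i(y)$.

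**Algorithm 1.** Start from $x_0=z_0=y$ and $v_0=\nabla f(y)$. For $t=1,\dots,T$:

1. Let $\bar x_t=\frac1\Omega\sum_j\omega_jx_{\tau_j(t)}$, $\ \bar z_t=\frac1\Omega\sum_j\omega_jz_{\tau_j(t)}$ and $c_t=\dfrac{\bar x_t+\kappa\bar z_t}{1+\kappa}$.
2. Let $w_t=v_{t-1}+\mathrm{Diff}_b(c_t,x_{t-1})$.
3. Obtain $x_t$ from the relay solver, using the next $b$ clients, center $c_t$, vector $w_t$ and parameter $\Lambda+\lambda$.
4. Let $g_t=v_{t-1}+\mathrm{Diff}_b(x_t,x_{t-1})$ and $z_t=\bar z_t-\frac\kappa\lambda g_t$.
5. If $t=T$, return $x_t$. Otherwise let $p=\tau_{j_t+1}(t)$ and $v_t=v_p+\mathrm{Diff}_{b2^{j_t}}(x_t,x_p)$.

The number of clients used depends only on the levels. Its mean is $Nb(3+n/2)\le M/4$. Before the round starts, we redraw the levels until this number is at most $M/2$.

**Proposition 8.** Let $f$ be a $\lambda$-problem with minimizer $u$, and let $W=\operatorname{gap}_f(y)$. Algorithm 1 uses one round and satisfies

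$$\lambda\,\mathbb E|x_T-u|^2\lesssim\rho^{-1/2}(W+\Phi).$$

The rest of this appendix proves the proposition.

### C.1 The held-out objective

Let $H$ consist of the last $\lceil M/2\rceil$ clients in the round, and define the $\lambda$-strongly convex function

$$G(x)=\langle\nabla f(y),x-y\rangle+B_{f_H}(x,y).$$

We analyze an idealized run in which the levels are not redrawn. Once an operation would bring the number of used clients above $M/2$, that operation and all later ones are performed exactly for $f_H$. Earlier operations are called *real*. With probability at least $1/2$, all operations are real, and conditioning on this event gives Algorithm 1. So it suffices to prove the bound for the idealized run.

Condition on all levels and on the clients and oracle answers preceding a real operation $\mathrm{Diff}_m(x,x')$. Its arguments are then fixed. Its batch and $H$ are both uniform subsets of the unused clients, and $m\le|H|$. Hence its error relative to $\nabla G(x)-\nabla G(x')$ has conditional mean zero and conditional second moment

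$$\lesssim\big(\delta^2|x-x'|^2+\sigma^2/K\big)/m.\tag{8}$$

The same bound holds for the conditional variance of its output.

Let $u_H$ minimize $G$, and put $\Delta=\mathbb E[G(u)-G(u_H)]$. We show that

$$\Delta\le2W/\sqrt\rho.\tag{9}$$

Apply Lemma 4 with $U=[M]$, $S=H$, $x=u$, $X=u_H$ and $w=0$. Here $a_H-a_U=\nabla G(u)$, so the left side is at least $\Delta$. The Bregman terms have expectation $W+2\Delta$. Moreover,

$$\|u_H-u\|^2+|y-u|^2\le2(W+\Delta)/\lambda,\qquad\|\nabla G(u)\|\lesssim\delta|y-u|/\sqrt M.$$

Take $\epsilon=1/(4\sqrt\rho)$. Since $\delta/(M\lambda)\le1/(\Gamma\rho)$, the last two terms of Lemma 4 sum to at most $\epsilon(W+\Delta)$. Thus $\Delta\le2\epsilon W+3\epsilon\Delta$, which gives (9).

### C.2 The potential inequality

Sums over $t$ run from $1$ to $T$. If $Y_t$ does not depend on the levels from time $t$ on, then

$$\mathbb E\sum_t\mathbf 1\{j_t\ge j\}\,Y_t=\omega_j\,\mathbb E\sum_tY_t.\tag{10}$$

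This applies to functions of $H$ and of everything computed before line 5 of step $t$.

Let $\xi_t'$, $\xi_t''$ and $\xi_t$ be the errors of the three $\mathrm{Diff}$ operations in lines 2, 4 and 5. Define

$$\Xi_t=v_t-\nabla G(x_t),\qquad d_{t,j}=x_t-x_{\tau_j(t)},\qquad V_t=G(x_t)-G(u)+\tfrac\lambda2|z_t-u|^2.$$

Then $g_t=\nabla G(x_t)+\Xi_{t-1}+\xi_t''$. The vector $r_t=g_t+\Lambda(x_t-c_t)$ equals $\xi_t''-\xi_t'$ plus the gradient residual of the relay solver. Also put

$$q_t=\frac1\Omega\sum_j\omega_jd_{t,j}+\kappa(x_t-u)=(1+\kappa)(x_t-c_t)+\kappa(\bar z_t-u).\tag{11}$$

We abbreviate $\tau_j=\tau_j(t)$. The first form of $q_t$ and strong convexity give

$$\begin{aligned}\langle\nabla G(x_t),q_t\rangle\ge{}&\sum_j\frac{\omega_j}\Omega\big[G(x_t)-G(x_{\tau_j})+B_G(x_{\tau_j},x_t)\big]\\&+\kappa\big[G(x_t)-G(u)+\tfrac\lambda2|x_t-u|^2\big].\end{aligned}$$

The second form and line 4 give

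$$\langle g_t,q_t\rangle\le\frac{|r_t|^2}\Lambda-\frac{|g_t|^2}{4\Lambda}-\frac\Lambda2|x_t-c_t|^2+\frac\lambda2\big(|\bar z_t-u|^2-|z_t-u|^2\big).$$

Combine these with $|\bar z_t-u|^2=\sum_j\frac{\omega_j}\Omega(|z_{\tau_j}-u|^2-|z_{\tau_j}-\bar z_t|^2)$ to obtain

$$\begin{aligned}&\sum_j\frac{\omega_j}\Omega\Big[V_t-V_{\tau_j}+B_G(x_{\tau_j},x_t)+\frac\lambda2|z_{\tau_j}-\bar z_t|^2\Big]+\kappa\Big[G(x_t)-G(u)+\frac\lambda2|x_t-u|^2\Big]\\&\qquad+\frac{|g_t|^2}{4\Lambda}+\frac\Lambda2|x_t-c_t|^2\ \le\ \frac{|r_t|^2}\Lambda-\langle\Xi_{t-1}+\xi_t'',q_t\rangle.\end{aligned}\tag{12}$$

Define

$$\begin{aligned}\mathcal D=\mathbb E\sum_t\Big[&\kappa\lambda|x_t-u|^2+\frac\lambda N|z_t-u|^2+\frac{|g_t|^2}\Lambda+\Lambda|x_t-c_t|^2\\&+\sum_j\omega_j\big(B_G(x_{\tau_j},x_t)+\lambda|z_{\tau_j}-\bar z_t|^2\big)\Big].\end{aligned}$$

We sum (12) over $t$ and take expectations, using the following facts.

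- By (10), the $V$ terms telescope to $\frac{n+1}\Omega\mathbb E(V_T-V_0)$.
- We have $\mathbb EV_0\le2W$ and $\mathbb EV_T\ge-\Delta+\frac\lambda{2N}\mathbb E\sum_t|z_t-u|^2$.
- By (9), $\kappa\,\mathbb E\sum_t(G(x_t)-G(u))\ge-\kappa N\Delta\ge-2W$.
- The term $\langle\xi_t'',q_t\rangle$ has mean zero.
- Apply (6) conditionally on the permutation and the past. The relay residuals contribute at most $\frac\Lambda{24}\mathbb E\sum_t|x_t-c_t|^2+\tilde O(\Phi)$ to $\mathbb E\sum_t|r_t|^2/\Lambda$. The left side absorbs the first part.

The result is

$$\mathcal D\lesssim W+\Phi+\frac1\Lambda\mathbb E\sum_t\big(|\xi_t'|^2+|\xi_t''|^2\big)+\Big|\mathbb E\sum_t\langle\Xi_{t-1},q_t\rangle\Big|.\tag{13}$$

*Finiteness.* Only the first $M$ steps can contain real operations. The sum $Z$ of the norms of all their errors and residuals is square integrable and independent of later levels. Hence $\mathbb E[Z^2T]<\infty$. Sum (12) up to $\min\{T,m\}$, and bound its right side by $Z^2/\Lambda+Z|q_t|$. By strong convexity and (11), the Bregman and distance terms on the left dominate a fixed positive multiple of $|q_t|^2$. Also $V_t\ge G(u_H)-G(u)$. Young's inequality now gives a bound independent of $m$. So $\mathcal D<\infty$, and the sums above and below converge absolutely.

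### C.3 Displacements and error sizes

Put $\bar\omega_j=\omega_j+\kappa$. We claim that

$$\mathcal P:=\mathbb E\sum_t\sum_j\bar\omega_j^2|d_{t,j}|^2\lesssim\frac{N\mathcal D}\Lambda,\qquad\text{and hence}\qquad\frac{\mathcal P}b\lesssim\frac{\mathcal D}{\Gamma\Lambda}.\tag{14}$$

For the part with $\kappa^2$, use $B_G(x_{\tau_j},x_t)\ge\frac\lambda2|d_{t,j}|^2$ and $\omega_j\ge1/N$.

For the part with $\omega_j^2$, let $i<j$. Then

$$2\langle d_{t,i},d_{t,j}\rangle\ge|x_t-x_{\tau_j}|^2-|x_{\tau_i}-x_{\tau_j}|^2.$$

Sum the right side over the times of level at least $i$. Between two consecutive times of level at least $j$, it telescopes to a square. So (10) gives $\mathbb E\sum_t\langle d_{t,i},d_{t,j}\rangle\ge0$, and therefore

$$\mathbb E\sum_t\sum_j\omega_j^2|d_{t,j}|^2\le\mathbb E\sum_t\Big|\sum_j\omega_jd_{t,j}\Big|^2.$$

By (11) and line 4,

$$\frac1\Omega\sum_j\omega_jd_{t,j}=(1+\kappa)(x_t-c_t)+\frac{g_t}{2\Lambda}+\kappa(z_t-u)-\kappa(x_t-u).$$

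Each of the four terms contributes $O(N\mathcal D/\Lambda)$. This proves (14).

Now use (8), (10), (14) and $|c_t-x_{t-1}|\le|d_{t,0}|+|x_t-c_t|$. They give

$$\mathbb E\sum_t\big(|\xi_t|^2+|\xi_t'|^2+|\xi_t''|^2+|\tilde v_t|^2\big)\lesssim\frac{\delta^2(\mathcal P+\mathcal D/\Lambda)+N\sigma^2/K}b\lesssim\Lambda\Big(\frac{\mathcal D}\Gamma+\Phi\Big).\tag{15}$$

Here $\tilde v_t$ is $v_t$ minus its conditional mean just before the operation in line 5, and $\xi_T=\tilde v_T=0$.

### C.4 The accumulated error

For $1\le p<T$, let $p^+$ be the first later time with level at least $j_p$. Let $I(p)=\{p+1,\dots,p^+\}$. Unrolling line 5 gives

$$\Xi_{t-1}=\sum_{p:\ t\in I(p)}\xi_p.$$

For a given $t$, this sum contains at most one $p$ of each level $j$, namely $p=\tau_j(t)$. Given $H$ and the run up to time $p$, the mean length of $I(p)$ is $2^{j_p}$.

Write $\xi_p=\zeta_p+\chi_p$, where $\zeta_p$ is the oracle noise and $\chi_p=a_S-a_H$ is the sampling error of the batch $S$. Both vanish for exact operations. Both have conditional mean zero for real ones.

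*Oracle noise.* Use the second form of (11). The vector $\kappa(z_p-u)$ is known before $\zeta_p$ is drawn, so we may subtract it from $q_t$. Cauchy–Schwarz gives

$$\begin{aligned}\Big|\mathbb E\sum_p\sum_{t\in I(p)}\langle\zeta_p,q_t\rangle\Big|&\lesssim\Big(\mathbb E\sum_p4^{j_p}|\zeta_p|^2\Big)^{1/2}\Big(\mathbb E\sum_t\sum_j\omega_j\big(|x_t-c_t|^2+\kappa^2|\bar z_t-z_{\tau_j}|^2\big)\Big)^{1/2}\\&\lesssim\Big(\frac{N\sigma^2}{bK}\Big)^{1/2}\Big(\frac{\mathcal D}\Lambda\Big)^{1/2}\lesssim\sqrt{\Phi\mathcal D}.\end{aligned}\tag{16}$$

*Sampling error.* Use the first form of (11), and consider $p$ with level $j$.

If $i\ge j$ and $t\in I(p)$, then $d_{t,i}$ differs from $x_t-x_p$ by a vector known before $\chi_p$ is drawn. The same holds for $x_t-u$. These differences contribute zero in expectation.

If $i\le j$, then

$$\sum_{t\in I(p)}\mathbf 1\{j_t\ge i\}\,d_{t,i}=x_{p^+}-x_p.$$

The right side does not depend on $i$. By (10), we may therefore replace $\omega_id_{t,i}$ with $\omega_jd_{t,j}=\omega_j(x_t-x_p)$ when pairing with $\chi_p$ and summing over $I(p)$. Hence

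$$\mathbb E\sum_p\sum_{t\in I(p)}\langle\chi_p,q_t\rangle=\mathbb E\sum_p\sum_{t\in I(p)}\gamma_{j_p}\langle\chi_p,x_t-x_p\rangle,\tag{17}$$

where $\gamma_j=\kappa+\frac1\Omega\big(j\omega_j+\sum_{i\ge j}\omega_i\big)\lesssim\bar\omega_j$.

For each term of (17), condition on all levels and on the history before the batch of $\chi_p$. Apply Lemma 4 to the unused clients, with

$$x=x_p,\qquad y=x_{\tau_{j+1}(t)},\qquad X=x_t,\qquad w=\tilde v_p-v_p,\qquad\epsilon=\Gamma^{-1/2}\omega_j/\bar\omega_j.$$

The vector $w$ is fixed under this conditioning, and the batch size is $b/\omega_j$. We sum the three terms of the lemma separately.

The Bregman terms contribute

$$\lesssim\Gamma^{-1/2}\,\mathbb E\sum_t\sum_{j<n}\omega_j\big[B_G(x_{\tau_j},x_t)+B_G(x_{\tau_{j+1}},x_t)\big]\lesssim\Gamma^{-1/2}\mathcal D.$$

The squared distances are at most $C(|d_{t,j}|^2+|d_{t,j+1}|^2)$. By (14), they contribute

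$$\lesssim\Gamma^{1/2}\delta\,\mathcal P/b\lesssim\Gamma^{-1/2}\mathcal D.$$

In the third term, the gradient vector is

$$Y_{p,t}=\nabla G(x_t)-\nabla G(x_p)-w=g_t-\xi_t''-\tilde v_p-\sum_{p'>p:\ t\in I(p')}\xi_{p'}.$$

Every $p'$ in this sum has a smaller level than $p$. Thus the weights $\omega_{j_p}$ attached to $\xi_{p'}$ at a given time sum to at most $\omega_{j_{p'}}$, which cancels the mean length of $I(p')$. The same cancellation applies to $\tilde v_p$. By (15),

$$\mathbb E\sum_p\sum_{t\in I(p)}\omega_{j_p}|Y_{p,t}|^2\lesssim\mathbb E\sum_t\big(|g_t|^2+|\xi_t''|^2+|\tilde v_t|^2+|\xi_t|^2\big)\lesssim\Lambda(\mathcal D+\Phi).$$

By Cauchy–Schwarz and (14), the third term contributes

$$\lesssim\sqrt{\mathcal P/b}\,\sqrt{\Lambda(\mathcal D+\Phi)}\lesssim\Gamma^{-1/2}(\mathcal D+\Phi).$$

### C.5 Completing the proof

Insert (15), (16) and the three bounds for (17) into (13):

$$\mathcal D\lesssim W+\Phi+\sqrt{\Phi\mathcal D}+\Gamma^{-1/2}\mathcal D.$$

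The hidden factor does not depend on $\Gamma$. A large enough polylogarithmic $\Gamma$ therefore gives $\mathcal D\lesssim W+\Phi$. Finally, by (10),

$$\lambda\,\mathbb E|x_T-u|^2=\frac\lambda N\,\mathbb E\sum_t|x_t-u|^2\le\frac{\mathcal D}{\kappa N}=\sqrt{2/\rho}\;\mathcal D.\qquad∎$$

## Appendix D. Proof of Theorem 1

From now on, hidden factors may include $\Gamma$. A *gradient round* spends all $MK$ calls at one point. It returns the gradient there with a mean-zero error $e$ satisfying $\|e\|\le\nu$.

Such an estimate at $y$ is the exact gradient of the $\lambda$-problem $\tilde f=f+\langle e,\cdot\rangle$. The minimizers of $f$ and $\tilde f$ are within $|e|/\lambda$ of each other, and

$$\operatorname{gap}_{\tilde f}(y)\le2\operatorname{gap}_f(y)+|e|^2/\lambda.$$

Also $\nu^2/\lambda\le\Phi/\rho$, because $N^2\le M$. So, for $\Lambda/N^2\le\lambda<\Lambda$, a gradient round followed by Algorithm 1 returns $\hat u$ with

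$$\lambda\,\mathbb E|\hat u-u|^2\le A\rho^{-1/2}\big(\operatorname{gap}_f(y)+\Phi\big),\tag{18}$$

where $1\le A\lesssim1$.

### D.1 From distances to function values

**Proposition 9.** There is $\lambda_1$ with $\lambda_*\le\lambda_1\lesssim\lambda_*$ such that the following holds. For every $\lambda$-problem $f$ with $\lambda\ge\lambda_1$ and every $y$, $\tilde O(1)$ rounds produce $y'$ with

$$\mathbb E\operatorname{gap}_f(y')\le\tfrac12\operatorname{gap}_f(y)+\tilde O(\nu^2/\lambda).$$

*Proof.* Fix $\Lambda$ as in (7) and a sufficiently large polylogarithmic $\rho_0\ge(6+A)^{20}$. Write $W=\operatorname{gap}_f(y)$. For every problem with $\rho\ge\rho_0$, we construct a procedure satisfying

$$\mathbb E\operatorname{gap}_f(y')\le\rho^{-1/5}(W+\Phi).\tag{19}$$

*Case $\lambda\ge\Lambda$.* Make a gradient round at $y$. Then run the relay solver for a whole round, with center $y$, parameter $\lambda$ and $H=[M]$. By (5), its output $x$ satisfies

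$$\|\nabla f(x)\|\le\tfrac\lambda{25}|y-u|+\tilde O(\nu).$$

Since $\operatorname{gap}_f(x)\le|\nabla f(x)|^2/(2\lambda)$, the expected gap is at most $W/2+\tilde O(\Phi/\rho)$. Repeating $O(\log\rho)$ times gives (19).

*Case $\lambda<\Lambda$.* Obtain $\hat u$ from (18). Put

$$\lambda'=\lambda\rho^{1/4},\qquad f'=f+\tfrac{\lambda'-\lambda}2|\cdot-\hat u|^2.$$

This is a $\lambda'$-problem with $\rho'=\rho^{5/4}$. By (18) and $\lambda|y-u|^2\le2W$,

$$\mathbb E\min f'-\min f\le A\rho^{-1/4}(W+\Phi),\qquad\mathbb E\operatorname{gap}_{f'}(y)\le4\rho^{1/4}(W+\Phi).$$

Apply the procedure for $f'$ twice, starting from $y$. Each call has factor $(\rho')^{-1/5}=\rho^{-1/4}$. The result satisfies $\mathbb E\operatorname{gap}_{f'}(y')\le6\rho^{-1/4}(W+\Phi)$. Since $f\le f'$,

$$\mathbb E\operatorname{gap}_f(y')\le(6+A)\rho^{-1/4}(W+\Phi),$$

which gives (19).

Now put $\lambda_1=\rho_0\Gamma M\lambda_*/N^2$. It has the stated size because $M/(4\Gamma)\le N^2\le M$. Given $\lambda\ge\lambda_1$, choose $\Lambda=\lambda N^2/\rho_0$. Then (7) holds, $\rho=\rho_0$ and $\Phi\lesssim\nu^2/\lambda$, so (19) gives the required bound.

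The recursion stops once $\rho\ge N^2$. It has depth $O(\log\log(4M))$ and branches twice at each step. Each leaf uses $O(\log(M\rho_0))$ rounds. The total is $\tilde O(1)$ rounds. ∎

### D.2 The outer loop

Let $\lambda\ge\lambda_1$ and $f=F+\frac\lambda2|\cdot-c|^2$. Apply Lemma 6 with $y_0=c$. Each $\varphi_k$ is a $\lambda_k$-problem, and $L/\lambda\le(MK)^2$. By smoothness and strong convexity, $O(\log(2MK))$ applications of Proposition 9 per stage give the hypothesis of Lemma 6 with $e\lesssim\nu$. As in (6), $\tilde O(1)$ rounds therefore produce $x$ with

$$\mathbb E|\nabla F(x)+\lambda(x-c)|^2\le\lambda^2\,\mathbb E|x-c|^2+\tilde O(\nu^2).$$

Run Lemma 5 on $F$ with $\Theta=\lambda$. Use this routine at $c=c_k$ to obtain $x_{k+1}$, and use a gradient round to obtain $g$. The last term of (4) has mean zero. After $k$ steps,

$$\mathbb EF(x_k)-F^*\lesssim\frac{D^2}{A_k}+\frac{\nu^2}\lambda\sum_{i\le k}\frac{A_i}{A_k}.\tag{20}$$

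For $R\ge R_0$, half of the rounds suffice for a number of steps $k\ge1$ with $k\gtrsim R$.

*General convex case.* The bound (20) is $\lesssim\lambda D^2/k^2+k\nu^2/\lambda$. Choosing $\lambda=\max\{\lambda_1,k^{3/2}\nu/D\}$ gives

$$\mathbb EF(x_k)-F^*\lesssim\lambda_*D^2/R^2+\nu D/\sqrt R.$$

*Strongly convex case.* For $\lambda\ge\mu$, the geometric growth of $A_k$ turns (20) into

$$\mathbb EF(x_k)-F^*\lesssim\lambda D^2e^{-\frac k2\sqrt{\mu/\lambda}}+\nu^2/\sqrt{\lambda\mu}.\tag{21}$$

First run with $\lambda=\lambda_1+\mu$, and call the expected error $E_1$. Put $\lambda'=\mu k^2/(6\log2k)^2$.

If $\lambda'\le\lambda$, then (21) is already the claimed bound. Otherwise restart from $x_k$ and run $k$ more steps with $\lambda'$. The new mean squared initial distance is at most $2E_1/\mu$. By (21), the final error is

$$\lesssim E_1/k+\nu^2\log(2k)/(\mu k).$$

The noise part of $E_1$ is $\lesssim\nu^2/\mu$, so the claim follows after enlarging $R_0$.

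Every query is a linear combination of earlier oracle answers. Algorithm 1 stores three vectors per level, and each enclosing loop or recursive call stores $O(1)$ more. This proves the remaining assertions. ∎

## Appendix E. Proof of Theorem 3

It suffices to obtain each term on a separate instance.

*Noise.* This bound is classical (Nemirovski and Yudin, 1983). Give all clients the same function $\frac h2(x\mp r)^2$ on $\mathbb R$, with Gaussian gradient noise. If $hr\le\sigma/(2\sqrt{MKR})$, the transcripts for the two signs have Kullback–Leibler divergence at most $1/2$. So the error is $\Omega(hr^2)$ for one of the signs. In the general convex case take $r=D$ and the largest admissible $h\le L$. In the strongly convex case take $h=\mu$ and the largest admissible $r\le D$.

*Chain functions.* Use exact gradients, and let $q=q_0+q_1$, where

$$q_0(x)=\tfrac12(x_1-a)^2+\tfrac12\sum_{i\ge1}(x_{2i}-x_{2i+1})^2,\qquad q_1(x)=\tfrac12\sum_{i\ge1}(x_{2i-1}-x_{2i})^2.$$

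Both Hessians lie between $0$ and $2I$.

We use the following fact (Nesterov, 2004, proofs of Theorems 2.1.7 and 2.1.13). Given $k\ge1$, one can truncate the chain and choose $a$ so that $\frac h4q+\frac\mu2|\cdot|^2$ has a minimizer of norm $D$, and every point supported on the first $k$ coordinates has error

$$\Omega(hD^2/k^2)\quad\text{if }\mu=0,\qquad\Omega\big(\mu D^2e^{-Ck\sqrt{\mu/h}}\big)\quad\text{if }0<\mu\le h.\tag{22}$$

*Smoothness.* Give every client this function with $h=L/2$. A call reveals at most one new coordinate. So $k\le MKR$ for sequential algorithms, and $k\le KR$ for parallel ones.

*Dissimilarity.* Give $\frac\delta4q_0$ to $p$ clients, $\frac\delta4q_1$ to $p$ others, and zero to the rest. Add $\frac\mu2|\cdot|^2$ to every client. The assumptions hold, and $F$ is the chain function with $h=p\delta/M$. A client can extend the known support by at most one coordinate, however many calls it makes, and only when the support has the right parity.

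- For sequential algorithms take $p=1$. Then $h=\delta/M$ and $k\le2R$.
- For parallel algorithms take $p=\lfloor M/2\rfloor$. Then $h\ge\delta/3$ and $k\le R$.

Substituting in (22) proves the theorem. In the strongly convex case, use the instance corresponding to the larger summand of $\lambda_*$, for which $h\ge\mu$.

Finally, for a fixed order, take $p=\lfloor M/2\rfloor$ and place all holders of $q_0$ before all holders of $q_1$. Then $h\ge\delta/3$ and $k\le2R$, which proves the last claim of Section 5. ∎
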